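\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\dist}{\operatorname{dist}}

\title{Communities Do Not Survive Bounded Distortion:\\ The Limit of Robustness via Graph Powering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph powering is used to make spectral methods and graph convolutional networks robust, on the premise that edges between nearby vertices do not change the large-scale structure of a graph. We determine when this premise holds in the sparse two-community block model. An attack of order $r$ deletes nothing and adds only edges of the $r$-th power. We prove that at every signal-to-noise ratio, an attack of bounded order makes detection and recovery impossible. In particular, the block model is always bi-Lipschitz equivalent to a graph whose law is contiguous to the Erd\H{o}s--R\'enyi law. With average degree $d$ and inter-community edge probability $b/n>0$, the critical order is $2\log_d(1/b)+O(1)$. Below it, a semidefinite program labels almost all of the giant component correctly. For attacks that only close triangles, detection has a sharp threshold at $b\sim2\log d$ as $d$ grows.
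\end{abstract}

\section{Introduction}

Spectral clustering and graph convolutional networks (GCNs) can be misled by a few hubs or small cliques. Abbe, Boix-Adser\`a, Ralli and Sandon \cite{abrs} proposed graph powering as a remedy. The power $G^{(r)}$ joins all pairs of vertices at distance at most $r$ in $G$, and so absorbs local irregularities.

Jin, Chang, Zhu and Sojoudi \cite{jin} turned this idea into a defense of GCNs against topological attacks. They train on $G,G^{(2)},\dots,G^{(r)}$, expecting an attacked graph to fall within the range that these graphs span. They also convolve with a weighted and pruned version of $G^{(r)}$. Their spectral guarantee concerns the following model in the absence of any attack.

\begin{definition}[Block model]\label{def:sbm}
Let $n$ be even, and let $\sigma\in\{\pm1\}^n$ be uniform subject to $\sum_v\sigma_v=0$. Pairs are joined independently, with probability $a/n$ if their labels agree and $b/n$ otherwise. Edges of the second kind are \emph{cross edges}. We put $d=(a+b)/2$ and $\xi=(a-b)/2$, and assume that $d>1$ and $b>0$. The case $a=b=d$ is the Erd\H{o}s--R\'enyi graph $\ER(n,d)$.
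\end{definition}

All parameters are fixed as $n\to\infty$, and w.h.p.\ means with probability $1-o(1)$. The communities can be detected and partly recovered when the signal-to-noise ratio $\xi^2/d$ exceeds $1$, and not when it is below $1$ \cite{mas,mns1,mns2}.

\subsection{Why Should Nearby Edges Be Harmless?}

We study the perturbations that a defense by powering is meant to cover, namely those that stay inside the powered graph.

\begin{definition}[Attack of order $r$]
An attack of order $r$ is a randomized map, which may use the labels, that returns a graph $G'$ with
\[
G\subseteq G'\subseteq G^{(r)}.
\]
A test achieves \emph{robust detection} if, under all such attacks on either model, it distinguishes the block model from $\ER(n,d)$ w.h.p. An estimator $\hat\sigma(G')\in\{\pm1\}^n$ achieves \emph{robust recovery} if $|\langle\hat\sigma,\sigma\rangle|=\Omega(n)$ w.h.p.\ under all such attacks.
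\end{definition}

An attack of order $2$ only links friends of friends, a process that is common in social networks. For any fixed $r$ the attacker looks weak. Every original edge survives, and no distance shrinks by more than a factor $r$. Each new edge also closes a short cycle, whereas $G$ has almost none. The defender can therefore search for the locally tree-like graphs that explain $G'$, and one of them is $G$.

\textbf{Does a large enough signal-to-noise ratio protect the communities against such attacks, if the defender has unlimited computing power?}

\subsection{If Not the Signal-to-Noise Ratio, Then What?}

It does not, because the attacker can give $G'$ a second explanation that has no communities. Recall that a sequence of laws $P_n$ is \emph{contiguous} to $Q_n$ if $Q_n(\mathcal E_n)\to0$ implies $P_n(\mathcal E_n)\to0$.

\begin{definition}[Disguise and erasure]
The block model can be \emph{disguised} at order $r$ if $(\sigma,G)$ can be coupled with graphs $H$ and $G'$ on the same vertices such that the law of $H$ is contiguous to $\ER(n,d)$ and
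\[
G\subseteq G'\subseteq G^{(r)},\qquad H\subseteq G'\subseteq H^{(r)}.
\]
It can be \emph{erased} at order $r$ if, in addition, every estimator based on $G'$, $H$ and $o(n)$ disclosed labels has $\langle\hat\sigma,\sigma\rangle/n\to0$ in probability.
\end{definition}

A disguise rules out robust detection, since $G'$ is also an attack on $H$. It also gives
\[
r^{-1}\dist_G(u,v)\le\dist_H(u,v)\le r\dist_G(u,v)\qquad\text{for all }u,v.
\]
Our main theorem shows that a bounded order always suffices, and finds that order up to an additive constant. The Appendix contains the proofs.

\begin{theorem}[Critical order]\label{thm:main}
For every $d>1$ and $\delta>0$ there is a constant $C$ such that the following holds for all block models of average degree $d$.
\begin{enumerate}
\item[(i)] If $r\ge2\log_d(1/b)+C$, the model can be erased at order $r$.
\item[(ii)] If $r\le2\log_d(1/b)-C$, a polynomial-time algorithm achieves robust detection at order $r$. W.h.p.\ it also labels all but a fraction $\delta$ of the giant component correctly, up to a global sign.
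\end{enumerate}
\end{theorem}

If distances in $G$ and $H$ agree up to a factor $r$, then $G\cup H$ is an attack of order $r$ on both. Hence $2\log_d(1/b)+O(1)$ is also the least distortion that turns the block model into a graph contiguous to $\ER(n,d)$.

The quantity $\log_d(1/b)$ is, up to a constant, the distance from a typical vertex of the giant component to the nearest cross edge. So it is the width of this margin that protects a community. At large degree we can locate the transition in $b$ asymptotically.

\begin{theorem}[Sharp threshold at fixed order]\label{thm:sharp}
Let $r\ge2$ be even, let $0<\varepsilon<1$, and let $d\ge d_0(r,\varepsilon)$. Put $b_*=2d^{1-r/2}\log d$.
\begin{enumerate}
\item[(i)] If $b\ge(1+\varepsilon)b_*$, the model can be disguised at order $r$ when $r=2$, and erased at order $r$ when $r\ge6$.
\item[(ii)] If $b\le(1-\varepsilon)b_*$, exhaustive search achieves robust detection and robust recovery at order $r$.
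\end{enumerate}
\end{theorem}

For $a>b$, closing triangles thus moves the detection threshold from $b=d-\sqrt d$ to $b\sim2\log d$. The number of new edges can be modest. When $a\ge b\ge3\log d$, a fraction $(\xi+3\log d)/d+o(1)$ of the original number is enough (Appendix~\ref{app:tri}). For example, an attack rate of about $10\%$ disguises the model with $\xi=d/10$, however large its signal-to-noise ratio $d/100$ is.

\subsection{Related Works}

\textbf{Graph powering.} Spectral separation for powers and distance matrices of the block model is proved in \cite{abrs,jin,sm}. Stephan and Massouli\'e \cite{sm} also allow attacks on $n^{c}$ vertices, for a small $c>0$. Random geometric perturbations are treated in \cite{pp}. Peixoto \cite{peixoto} gives a Bayesian method to separate communities from random triadic closure. Our results show when no method can do so if the closure is adversarial.

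\textbf{Robust community detection.} A sufficiently small fraction of arbitrary edits leaves the threshold $\xi^2/d=1$ unchanged \cite{ddns,mrw,hhmrs}. An adversary who adds edges within communities and deletes cross edges does move it, but recovery remains possible at a large constant ratio \cite{mpw}. Adding linearly many random cross edges hides assortative communities trivially, but these edges join vertices at distance of order $\log n$. To our knowledge, it was not known that bounded distortion can defeat an arbitrary signal-to-noise ratio.

\textbf{Sources of the methods.} The closest idea is Bowen's use of edge sliding to show that properly ergodic Markov chains on a free group are orbit equivalent \cite{bowen}. That theorem concerns infinite trees and does not bound the distortion. We use the second moment method as in \cite{mns1,bmnn}, together with a form of the level-two inequality for Boolean functions \cite{od}. Our defense adapts the semidefinite relaxations of vertex separators in \cite{fhl,lv}.

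\section{Balanced Groups: An Attack Inside the Powered Graph}\label{sec:attack}

\textbf{Poisson layers.} To analyze attacks, we give each pair a Poisson number of edges with mean $(d+\xi\sigma_x\sigma_y)/n$. Forgetting multiplicities returns Definition~\ref{def:sbm} up to $o(1)$ in total variation, and the attacker can simulate the multiplicities. For $\beta\le b/2$, thinning splits off a \emph{cross layer of degree $\beta$}, with means $\beta(1-\sigma_x\sigma_y)/n$. Given $\sigma$, it is independent of the remaining edges.

Call a set $A$ \emph{balanced} if $\sum_{x\in A}\sigma_x=0$. The attack rests on the identity
\begin{equation}\label{eq:bal}
\sum_{x\in A}\frac{d+\xi\sigma_x\sigma_y}{n}=\frac{d|A|}{n}\qquad(A\text{ balanced},\ y\notin A).
\end{equation}
The neighborhood of a balanced set therefore has the same law as in $\ER(n,d)$. We cover the graph by balanced sets of small diameter until what remains is subcritical.

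\textbf{The attack.} Let $q<1$ solve $q=e^{-d(1-q)}$, so that $dq<1$. Put $u_*=(q+1/d)/2$. Then $q<u_*$ and $1/2<du_*<1$. The parameters are $\beta\le\min(b/2,1/3)$ and integers $T,k_0$. A \emph{pool} initially contains all vertices.

\begin{enumerate}
\item \emph{Seeds.} Give the edges of a cross layer of degree $\beta$ independent uniform times in $[0,1]$, and scan them in order. Whenever both endpoints are in the pool, remove them and declare them a \emph{group} of generation $0$, or \emph{seed}.

\item \emph{Growth.} Process the groups in order of creation. For a group $A$, let $N(A)$ be the set of its neighbors that lie neither in $A$ nor in an earlier group. Call $A$ \emph{fertile} if its generation is below $T$ and the pool has more than $u_*n$ vertices.

If $A$ is fertile, let $N_\pm$ count the pool vertices of each label in $N(A)$. Put $k=\min(N_+,N_-)$ and $k'=k-\lceil k^{3/4}\rceil$. If $A$ is a seed and $k'<k_0$, reset $k'$ to $0$. Choose $k'$ of these vertices of each label at random, and remove them from the pool. If $k'>0$ they form a group of the next generation, the \emph{child} of $A$. The other pool vertices of $N(A)$ form the \emph{rejected set} $\mathcal R_A$ and stay in the pool.

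\item \emph{Output.} Let $U$ be the final pool. The graph $G'$ consists of $G[U]$, a clique on each group $A$, and all pairs between $A$ and $N(A)$.
\end{enumerate}

Vertices in a group of generation $t$ are within distance $2t+1$ of one another. Hence this is an attack of order $2T+2$.

The \emph{record} consists of the seed times, the ordered groups with their parents, the sets $N(A)$, the numbers $\Delta_A=|N_+-N_-|$ for fertile $A$, and $G[U]$. It determines $G'$.

\textbf{The cost of using labels.} Choosing a balanced child leaks information, since the whole imbalance $\Delta_A$ is left in $\mathcal R_A$. The extra $2\lceil k^{3/4}\rceil$ rejected vertices dilute this leak. To measure it, let $R_A=|\mathcal R_A|$, let $U_A$ be the pool just after $A$ is processed, and put
\[
h_A=1+\log(R_A+1)+\frac{\Delta_A^2}{R_A},\qquad
J=\sum_{A\text{ fertile}}\frac{h_A^2}{|U_A|},
\]
with $0/0=0$.

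\begin{proposition}\label{prop:growth}
Fix $J_0>0$. In each of the following cases, w.h.p.\ $|U|\le u_*n$ and $J\le J_0$.
\begin{enumerate}
\item[(a)] The degree $d>1$ is arbitrary, $k_0$ and $T_0$ are suitable constants depending on $d$, $T=\lceil\log_d(1/\beta)\rceil+T_0$, and $\beta\le\beta_*(d,J_0)$.
\item[(b)] We have $j\ge3$, $k_0=0$, $T=j-1$, $\beta=(1+\varepsilon)d^{1-j}\log d$, and $d\ge d_0(j,\varepsilon,J_0)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:erase}
For every $\kappa<1$ there is $J_0>0$ with the following property. If $du_*\le\kappa$, and w.h.p.\ $|U|\le u_*n$ and $J\le J_0$, then the model can be erased at order $2T+2$.
\end{proposition}

\textbf{Closing triangles.} At order $2$ the groups cannot grow, and the greedy seeds may cover too few vertices. We replace them by a nearly perfect matching of cross edges. It is built so that the labels of the uncovered vertices stay hidden.

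\begin{proposition}\label{prop:tri}
If $0<\varepsilon<1$, $d\ge d_0(\varepsilon)$ and $b\ge2(1+\varepsilon)\log d$, then the model can be disguised at order $2$.
\end{proposition}

\section{From Edge Cuts to Margins}

\textbf{Interior vertices.} An attack can multiply the number of cross edges, but each new one must have an endpoint near an old one. Put $j=\lceil r/2\rceil$. Call a vertex \emph{interior} if its distance in $G$ from every endpoint of a cross edge is at least $j$.

\begin{proposition}\label{prop:margin}
No attack of order $r$ joins two interior vertices with different labels. W.h.p., the fraction of interior vertices in each community is at least
\[
\exp\Bigl(-\frac b2\sum_{t=0}^{j-1}d^t\Bigr)-o(1).
\]
\end{proposition}

\textbf{The defense.} Let $\mathcal C$ be the largest component of $G'$, and let $\eta>0$ be small. We look for a matrix $X\succeq0$ indexed by $\mathcal C$, with unit diagonal, and numbers $s_v\ge0$ such that
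\begin{equation}\tag{SDP}\label{sdp}
1-X_{uv}\le s_u+s_v\ \ \text{for }uv\in G'[\mathcal C],\qquad
\sum_vs_v\le\eta n,\qquad \sum_{u,v}X_{uv}\le\eta n^2.
\end{equation}
If there is no solution, we report that there are no communities. Otherwise we label $\mathcal C$ by the signs of a leading eigenvector of $X$. This is the algorithm in Theorem~\ref{thm:main}(ii).

\section{Conclusion}

Containment in a powered graph does not make a perturbation harmless. Communities survive attacks of order $r$ when typical vertices are at distance about $r/2$ from the cross edges. When the order is larger by a constant, no convolution operator or training rule can recover them from the graph and a vanishing fraction of labels.

Our results concern two communities without node features. We have not proved Theorem~\ref{thm:sharp}(i) for $r=4$, or erasure at $r=2$. Sharp thresholds at odd orders, and an efficient algorithm that reaches $b_*$, also remain open.

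\appendix

\section{Proof of Proposition~\ref{prop:growth}}

Here $C$ denotes absolute constants, and $c_d,C_d$ denote positive constants that depend only on $d$.

\textbf{One group.} Let $t_A$ be the time of $A$ if it is a seed, and let $t_A=1$ otherwise. Put $d_A=d-\beta t_A$. Suppose that $A$ is about to be processed, and let $y$ lie outside $A$ and the earlier groups. All that has been examined between $A$ and $y$ is the cross layer up to time $t_A$, and it was empty. By \eqref{eq:bal}, given $\sigma$ and the past,
\begin{equation}\label{eq:fresh}
\text{these vertices $y$ belong to $N(A)$ independently, with probability }1-e^{-d_A|A|/n}.
\end{equation}

W.h.p.\ all degrees are at most $\log n$, so we may stop the process if a group exceeds size $2\log^Tn$. The pool is always balanced. If it has size $un$ and $A$ is fertile, then $N_\pm$ are independent binomials with mean $\nu=(1+o(1))ud_A|A|/2\ge1/4$. We claim that
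\begin{equation}\label{eq:one}
2\nu-C\nu^{3/4}\le\E[2k']\le2\nu,\qquad \E h_A^2\le C\sqrt\nu,
\end{equation}
where the lower bound excludes seeds if $k_0>0$.

The first part follows from $\nu-\sqrt\nu\le\E k\le\nu$ and $\lceil k^{3/4}\rceil\le2k^{3/4}$. For the second, note that $R_A\ge\max(\Delta_A,k^{3/4})$ and $\E\Delta_A^4\le C\nu^2$. If $k\ge\nu/2$, then $\Delta_A^4/R_A^2\le C\Delta_A^4\nu^{-3/2}$. The event $k<\nu/2$ has probability at most $2e^{-\nu/8}$, and on it we use $\Delta_A^4/R_A^2\le\Delta_A^2$ and Cauchy--Schwarz. Finally, $\log^2(R_A+1)\le C\sqrt{R_A}$ and $\E R_A\le2\nu$.

\textbf{Summing over groups.} The variables $k'/u$ and $h_A^2/u$ have polylogarithmic conditional variances. Their sum over any generation is therefore within $o(n)$ of the sum of their conditional means, w.h.p.

Let $i_tn$ be the number of vertices in generation $t$, and put $u_t=1-i_0-\dots-i_t$. Every isolated edge of the cross layer becomes a seed, so
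\[
\beta e^{-2\beta}-o(1)\le i_0\le\beta+o(1).
\]
There are at most $T\be n$ fertile groups, where $\be$ may be taken to be $\beta$. Suppose that they contain $wn$ vertices. From \eqref{eq:one}, $u\ge1/(2d)$ and Cauchy--Schwarz,
\begin{equation}\label{eq:J}
J\le\frac{Cd}{n}\sum_{A\text{ fertile}}\sqrt{|A|}+o(1)\le Cd\sqrt{T\beta w}+o(1).
\end{equation}

Let $sn$ be the number of groups in generation $1$. No later generation has more. A child of size $2k'$ lowers the logarithm of the pool size by at least $2k'/(un)$. If the pool never falls to $u_*n$, then \eqref{eq:one} and H\"older's inequality give
\begin{equation}\label{eq:growth}
\log\frac{u_t}{u_{t+1}}\ge(d-\beta)i_t-Cd\,s^{1/4}i_t^{3/4}-o(1)\qquad(1\le t<T).
\end{equation}
In both cases we show that \eqref{eq:growth} leads to a contradiction.

\textbf{Case (a).} For any fixed $k_0$ and small $\beta$, each seed has a child with probability bounded below. So $s\ge c_d\beta$ once $k_0=k_0(d)$ is chosen. Also $i_1\ge2k_0s$.

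Since $i_{t+1}=u_t-u_{t+1}$, and both $i_t$ and $\beta$ are $O(1-u_t)$, \eqref{eq:growth} implies
\[
i_{t+1}\ge d\,i_t(1-e_t),\qquad e_t=C_d\bigl((s/i_t)^{1/4}+1-u_t\bigr).
\]
This $C_d$ does not depend on $k_0$. Choose $k_0$ large and $\delta_0>0$ small in terms of $d$. By induction, $e_t\le1/2$ and $i_{t+1}\ge\sqrt d\,i_t$ as long as $1-u_t\le\delta_0$. This geometric growth, together with $i_0\le C_di_1$, bounds the sum of the $e_t$ over these generations by a constant. Hence $i_t\ge c_d\beta d^t$ throughout this phase. So $u_t<1-\delta_0$ for some $t\le\log_d(1/\beta)+C_d$.

Next, summing \eqref{eq:growth} over generations $1,\dots,t$ gives
\[
u_{t+1}\le\exp\bigl(-d(1-u_t)+C_d(T\beta)^{1/4}\bigr).
\]
The map $u\mapsto e^{-d(1-u)}$ is increasing, and its iterates from $1-\delta_0$ converge to $q$. After a number of steps that depends only on $d$, they are below $(q+u_*)/2$. Choose $T_0$ to allow for these steps. Since $T\beta\to0$ as $\beta\to0$, we get $u_T<u_*$ for small $\beta$, a contradiction. The bound $J\le J_0$ follows from \eqref{eq:J} with $w\le1$.

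\textbf{Case (b).} By \eqref{eq:one} and induction, $i_t=(1+o_d(1))\beta d^t$ for $t\le j-2$, where $o_d(1)\to0$ as $d\to\infty$. Indeed, while these generations are created we have $u=1-o_d(1)$ and $\nu\ge d/2$.

Apply \eqref{eq:growth} at $t=j-2\ge1$, where $s/i_t=O(1/d)$. It gives $u_{j-1}\le d^{-1-\varepsilon/2}<u_*$, a contradiction. Moreover $w=O(d^{-1}\log d)$ and $\beta=O(d^{-2}\log d)$. So \eqref{eq:J} gives $J=O(\sqrt{j/d}\,\log d)$. \qed

\section{Proof of Proposition~\ref{prop:erase}}\label{app:erase}

Write $\langle\sigma,\sigma'\rangle_W=\sum_{x\in W}\sigma_x\sigma'_x$. We start with three standard estimates.

\begin{lemma}\label{lem:overlap}
Let $|W|=m$ and $O=\langle\sigma,\sigma'\rangle_W$.
\begin{enumerate}
\item[(a)] If $\sigma'$ is fixed and $\sigma$ is uniform among labelings balanced on each part of a partition of $W$, then $\E e^{O^2/(8m)}\le\sqrt2$.
\item[(b)] If $\sigma,\sigma'$ are independent uniform balanced labelings of $W$ and $t<1$, then $\E e^{tO^2/(2m)}\le C_t$.
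\item[(c)] Let $\Lambda_\sigma$ be the likelihood ratio of a Poisson graph on $W$ with means $(d'+\xi'\sigma_x\sigma_y)/n$ to one with means $d'/n$. Under the latter,
\[
\E[\Lambda_\sigma\Lambda_{\sigma'}]\le\exp\Bigl(\frac{\xi'^2O^2}{2d'n}\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), generate $\sigma$ by pairing each part at random and giving each pair opposite signs in a random order. Hoeffding's lemma gives $\E e^{tO}\le e^{mt^2}$. Now average over a centered Gaussian $t$ of variance $1/(4m)$.

For (b), fix $t<t'<1$. By Stirling's formula,
\[
\Pp(O=\rho m)=\binom{m/2}{(1+\rho)m/4}^2\Big/\binom m{m/2}\le C_{t'}m^{-1/2}e^{-t'm\rho^2/2}.
\]

For (c), the expectation equals $\exp\bigl(\frac{\xi'^2}{d'n}\sum_{x<y}\sigma_x\sigma'_x\sigma_y\sigma'_y\bigr)$.
\end{proof}

The next lemma controls one rejected set. Its bound is quadratic in the overlap because only the absolute value of the imbalance is disclosed.

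\begin{lemma}\label{lem:reject}
Let $\sigma,\sigma'$ be balanced on a set $W$ of size $m$, and let $\rho=\langle\sigma,\sigma'\rangle_W/m$. Let $\mathcal R$ be a uniform $R$-subset of $W$, where $R^2\le m/4$. For a possible value $\Delta$, let $\mathcal E_\sigma$ be the event $|\sum_{x\in\mathcal R}\sigma_x|=\Delta$. With $h=1+\log(R+1)+\Delta^2/R$,
\[
\frac{\Pp(\mathcal E_\sigma\cap\mathcal E_{\sigma'})}{\Pp(\mathcal E_\sigma)\Pp(\mathcal E_{\sigma'})}\le\exp\bigl(7h^2\rho^2+CR^2/m\bigr).
\]
\end{lemma}

\begin{proof}
We compare with sampling with replacement. Such samples are distinct with probability at least $1-R^2/m$, which bounds the numerator. Without replacement, each sign sequence has probability at least $2^{-R}(1-2R/m)^R$, which bounds the denominator. So sampling with replacement costs a factor $e^{CR^2/m}$.

The two sign sequences are now uniform on $\{\pm1\}^R$ and $\rho$-correlated. Let $p$ be the probability of the event, and let $f$ be its indicator divided by $p$. The entropy bound for binomial coefficients gives $p\ge e^{-\Delta^2/R}/(R+1)\ge e^{-h}$. The ratio to be bounded is
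\[
\Phi(\rho)=\sum_{S\subseteq[R]}\hat f(S)^2\rho^{|S|}.
\]
Only even $|S|$ occur because $f$ is even, and $\Phi(0)=1$. We may assume that $\rho\ge0$.

Bonami's hypercontractive inequality \cite{od} states that $\Phi(\rho)\le\|f\|_{1+\rho}^2$. Hence
\[
\Phi(\rho)\le p^{-2\rho/(1+\rho)}\le e^{2h\rho}.
\]
This suffices if $\rho\ge1/h$. If $\rho<1/h$, then $\Phi(\rho)-1\le(h\rho)^2(\Phi(1/h)-1)\le7h^2\rho^2$.
\end{proof}

\textbf{The conditional law of the labels.} Let $P$ be the law of the record. Its \emph{skeleton} $\mathcal S$ is obtained by omitting $G[U]$ and replacing each rejected set by its size. We claim the following.
\begin{enumerate}
\item Given $\mathcal S$, the labeling $\sigma$ is uniform among those balanced on every group and on $U$.
\item Given $(\mathcal S,\sigma)$, the sets $\mathcal R_A$ are independent. Each is uniform among the $R_A$-subsets of $U_A$ whose label sum is $\pm\Delta_A$.
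\item Given all of these, $G[U]$ is a Poisson graph with means $(d-\beta+(\xi+\beta)\sigma_x\sigma_y)/n$.
\end{enumerate}

To see this, fix $\sigma$. While the pool has size $m$, seeds arrive at total rate $\beta m^2/(2n)$, and each is a uniform balanced pair from the pool.

In a growth step, \eqref{eq:fresh} shows that the law of $(N_+,N_-)$ is symmetric and does not depend on $\sigma$. Neither does the law of the part of $N(A)$ outside the pool, or of all of $N(A)$ if $A$ is not fertile. Given $(k',R_A,\Delta_A)$, the child is a uniform balanced subset of the pool of size $2k'$, and the rejected set has the law in item 2. Later steps do not use the rejected set.

The likelihood of a skeleton is therefore the same for all labelings that balance its groups. This proves items 1 and 2. Inside $U$ only the cross layer has been examined, and it was empty. This proves item 3.

\textbf{The attack on $\ER(n,d)$.} Run the same procedure on $\ER(n,d)$ with two changes. Take the seeds from a layer with means $\beta/n$. At each growth step, use a fresh uniform balanced labeling of the pool. Let $Q$ be the law of the resulting record.

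Statement \eqref{eq:fresh} still holds. Under both $P$ and $Q$, given the skeleton so far, each new group is a uniform subset of the pool of its size. So the two laws of $\mathcal S$ differ only in the seed rate, which is $\beta m(m-1)/(2n)$ under $Q$. Their likelihood ratio is at most the product of $m/(m-1)$ over the seeds. This is at most $2$ when the seeds cover at most $n/2$ vertices, as they do w.h.p.\ under $P$.

Under $Q(\cdot\mid\mathcal S)$, the rejected sets are independent uniform $R_A$-subsets of $U_A$. The graph on $U$ is independent of them, with means $(d-\beta)/n$.

\textbf{The second moment.} Let $L_\sigma$ be the likelihood ratio of $P(\cdot\mid\mathcal S,\sigma)$ to $Q(\cdot\mid\mathcal S)$. Let $\sigma,\sigma'$ be independent with the law in item 1, and put $L=\E_\sigma L_\sigma$ and $\rho_A=\langle\sigma,\sigma'\rangle_{U_A}/|U_A|$. W.h.p.\ each $R_A$ is polylogarithmic and $|U_A|\ge u_*n/2$. Since $|\xi+\beta|\le d-\beta$, Lemmas \ref{lem:overlap}(c) and \ref{lem:reject} give
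\begin{equation}\label{eq:second}
\E_Q[L_\sigma L_{\sigma'}\mid\mathcal S]\le B\,F_1F_2,
\end{equation}
where
\[
B=\exp\Bigl(C\sum_A\frac{R_A^2}{|U_A|}\Bigr),\quad
F_1=\exp\Bigl(7\sum_Ah_A^2\rho_A^2\Bigr),\quad
F_2=\exp\Bigl(\frac d{2n}\langle\sigma,\sigma'\rangle_U^2\Bigr).
\]
Each rejected set lies within distance $T$ of its seed, and balls of fixed radius have sizes with bounded second moments. Thus $\E\sum_AR_A^2=O(n)$, and $B$ is bounded in $P$-probability.

Choose $p_2>1$ with $p_2\kappa<1$, and then $p_1$ with $1/p_1+1/p_2<1$. Put $J_0=1/(56p_1)$. Since $d|U|/n\le\kappa$, Lemma~\ref{lem:overlap}(b) bounds $\E F_2^{p_2}$.

The weights $w_A=h_A^2/(J|U_A|)$ sum to one, and each $U_A$ is a union of groups and $U$. By convexity and Lemma~\ref{lem:overlap}(a),
\[
\E F_1^{p_1}\le\sum_Aw_A\,\E\exp\bigl(7p_1J|U_A|\rho_A^2\bigr)\le\sqrt2.
\]
By H\"older's inequality, $F_1F_2$ has a bounded moment of some order greater than one. In particular, $\E_Q[L^2\mid\mathcal S]$ is bounded in $P$-probability. For any event $\mathcal E$,
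\begin{equation}\label{eq:cs}
P(\mathcal E\mid\mathcal S)^2\le\E_Q[L^2\mid\mathcal S]\;Q(\mathcal E\mid\mathcal S).
\end{equation}
Together with the bound on the likelihood ratio of the skeleton, this shows that $P$ is contiguous to $Q$.

\textbf{The second explanation.} Given the record of $G$, draw $H$ from the conditional law of $\ER(n,d)$ given that its attack produced the same record. If the record had law $Q$, then $H$ would have law $\ER(n,d)$. So the law of $H$ is contiguous to $\ER(n,d)$. The record determines $G'$, so $H\subseteq G'\subseteq H^{(2T+2)}$.

\textbf{Recovery is impossible.} Let $\pi$ be the posterior law of $\sigma$ given the record. Fix $\delta>0$, and let $\mathcal O$ be the event $\langle\sigma,\sigma'\rangle>\delta^2n/2$. Then
\[
\pi^{\otimes2}(\mathcal O)=L^{-2}\,\E_{\sigma,\sigma'}[L_\sigma L_{\sigma'}\mathbf 1_{\mathcal O}].
\]
By Lemma~\ref{lem:overlap}(a), $\mathcal O$ has probability $e^{-\Omega(n)}$ given $\mathcal S$. On the skeletons considered above, \eqref{eq:second} and H\"older's inequality show that $\E_{\sigma,\sigma'}[L_\sigma L_{\sigma'}\mathbf 1_{\mathcal O}]$ has conditional $Q$-mean at most $Be^{-\Omega(n)}$. By Markov's inequality and \eqref{eq:cs}, it is $e^{-\Omega(n)}$ w.h.p.\ under $P$. Also $P(L<1/n)\le1/n$. Hence $\pi^{\otimes2}(\mathcal O)=e^{-\Omega(n)}$ w.h.p.

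Fix $\hat\sigma\in\{\pm1\}^n$, and let $p=\pi(\langle\sigma,\hat\sigma\rangle\ge\delta n)$. Conditioned on this event, $\sigma$ has a mean vector of squared norm at least $\delta^2n$. Two independent conditioned samples therefore satisfy $\mathcal O$ with probability at least $\delta^2/2$. It follows that $p^2\delta^2/2\le\pi^{\otimes2}(\mathcal O)$, so $p=e^{-\Omega(n)}$ uniformly in $\hat\sigma$.

Given the record, $G'$ and $H$ are independent of $\sigma$. The disclosed vertices and their labels take only $e^{o(n)}$ values. A union bound over these values and the two signs of $\hat\sigma$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:tri}}\label{app:tri}

Split $G$ into cross layers $G_0,G_1$ of degrees
\[
\beta_0=\tfrac\varepsilon2\log d,\qquad \beta_1=(1+\tfrac\varepsilon2)\log d,
\]
and a remainder $G_2$. Fix a small $\eta=\eta(\varepsilon)<1/4$, and put $D=\lceil\eta\log d\rceil$ and $\gamma=\eta/20$. By the Chernoff bound, we can choose $\eta$ so that for large $d$,
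\begin{equation}\label{eq:poi}
\Pp\bigl(\mathrm{Poisson}((1-\eta)\beta_1)<D\bigr)\le\frac1{16d}.
\end{equation}

W.h.p., the following hold for all sets $S,S'$ in opposite communities.
\begin{enumerate}
\item[(P1)] If $|S|,|S'|\ge\gamma n$, then $G_i$ joins at least $\beta_i|S||S'|/n$ of the pairs between them, for $i=0,1$.
\item[(P2)] If $1\le|S|=|S'|=m\le\gamma n$, then $G_1$ joins fewer than $Dm$ of these pairs.
\end{enumerate}
For (P1), use the Chernoff bound and a union over $2^n$ choices. For (P2), the failure probability at size $m$ is at most
\[
\Bigl[\Bigl(\frac{en}m\Bigr)^2\Bigl(\frac{2e\beta_1m}{Dn}\Bigr)^D\Bigr]^m\le(m/n)^m
\]
for large $d$, and these bounds sum to $o(1)$.

\textbf{A balanced core.} Form a matching $M_0$ from $G_0$ by the seed rule of Section~\ref{sec:attack}. The unmatched set $U_0$ is balanced and contains no edge of $G_0$. By (P1), $|U_0|\le2\gamma n$.

Start from all pairs of $M_0$. Repeatedly discard a pair in which some vertex has fewer than $D$ neighbors in $G_1$ among the remaining pairs. Suppose that $2\gamma n$ pairs have been discarded. Then $\gamma n$ vertices with a common label each have fewer than $D<\beta_1/3$ neighbors in the remaining pairs, of which there are at least $n/3$. This contradicts (P1). So the process ends with a balanced set $W_0$ of at least $(1-6\gamma)n$ vertices.

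\textbf{Enlarging the core.} Set $W=W_0$. Call $y\in U_0$ \emph{ready} once it has at least $D$ neighbors in $W$ in the layer $G_1$. While there are ready vertices of both labels outside $W$, add one of each label to $W$, choosing by smallest index. At the end, let $Z$ be the set of ready vertices outside $W$, which all have the same label. Let $U$ be the set of vertices of $U_0$ that are not ready.

The edges of $G_1$ at $U_0$ are independent of $W_0$. So \eqref{eq:poi} gives $|U|\le n/(8d)$ w.h.p.

We claim that $|Z|/\sqrt n$ is bounded in probability. Give each $y\in U_0$ an independent sequence of Bernoulli trials. Until $y$ is ready, use the $i$-th trial to decide whether it is adjacent in $G_1$ to the $i$-th vertex of the opposite label in $W$. Let $\tau_y$ be the index of the $D$-th success. The $\tau_y$ are i.i.d.\ and independent of the labels. Since $W$ is always balanced, the final ready set is $\{y:\tau_y\le|W|/2\}$. Its label sum is $\pm|Z|$. This is a partial sum of a uniformly shuffled balanced sequence, and the largest such sum is $O(\sqrt n)$ in probability.

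\textbf{The matching.} The bipartite graph $G_1[W]$ has equal sides and minimum degree at least $D$. Suppose that it has no perfect matching. By Hall's theorem, one side contains a set $S$ with fewer than $|S|$ neighbors and $|S|\le\lceil|W|/4\rceil$. If $|S|\le\gamma n$, this contradicts (P2). Otherwise $S$ has at least $|W|/4$ non-neighbors on the other side, which contradicts (P1).

Choose a perfect matching as a function of $G_1[W]$, and add the discarded pairs of $M_0$. The result $M$ is a matching of cross edges that covers every vertex outside $U\cup Z$. If the construction fails, we take $H=G'=G$.

\textbf{The record.} Order $M_0$ by time and $M$ by index. For either matching, call a vertex \emph{later} than a pair $e$ if it belongs to a later pair or is unmatched. A \emph{link} $(e,y)$ in a layer means that $y$ is adjacent in that layer to an endpoint of $e$. The skeleton $\mathcal S$ consists of:
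\begin{itemize}
\item $M_0$ with its times, $M$, $W$, $Z$, $U$, and all labels outside $U$;
\item the edges of $G_1$ that avoid $U$ and have an endpoint covered by $M$;
\item the links of $G_0$ from $M_0$ to later vertices, the links of $G_2$ from $M$ to later vertices, and the links of $G_1$ from $M$ to $U$.
\end{itemize}
The record is $\mathcal S$ together with $G[U\cup Z]$. Let $G'$ contain the recorded edges and, for each link $(e,y)$, both edges from $y$ to the endpoints of $e$. Any graph that produces this record is contained in $G'$, and its square contains $G'$.

Given $\mathcal S$, the labels on $U$ are uniform subject to their sum, which is $\pm|Z|$. Indeed, the likelihood of the data from $G_0$ and $G_2$ does not depend on them, by \eqref{eq:bal} and the computation for seeds in Appendix~\ref{app:erase}. The links of $G_1$ from a fixed cross matching to a vertex $y$ have the same law for both values of $\sigma_y$. The only constraint that the procedure places on the edges of $G_1$ at $y\in U$ is that $y$ has fewer than $D$ neighbors in $W$. This constraint is determined by the links.

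\textbf{Contiguity.} The joint law of $(\mathcal S,\sigma)$ does not depend on $\xi$, because $G_2$ enters only through links. Given both, $G[U\cup Z]$ is a Poisson graph with means
\[
\bigl(d-\beta_0+(\xi+\beta_0)\sigma_x\sigma_y\bigr)/n.
\]
Compare this with the same procedure run on the block model with $\xi=-\beta_0$, where these means do not involve the labels. By Lemma~\ref{lem:overlap}(c), the conditional second moment of the likelihood ratio is at most
\[
\E\exp\Bigl(\frac d{2n}\langle\sigma,\sigma'\rangle_{U\cup Z}^2\Bigr).
\]

Generate $\sigma|_U$ by choosing $|Z|$ vertices to carry the excess label and labeling the rest of $U$ in a uniform balanced way. Then $|\langle\sigma,\sigma'\rangle_{U\cup Z}|\le2|Z|+|O|$, where $O$ is the overlap on the balanced part. Since $|U|\le n/(8d)$, Lemma~\ref{lem:overlap}(a) bounds the second moment by $\sqrt2\exp(4d|Z|^2/n)$. This is bounded in probability.

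As in \eqref{eq:cs}, the record is contiguous to that of the model with $\xi=-\beta_0$. Draw $H$ from that model conditionally on the record. Since $\beta_0^2<d$, parts (b) and (c) of Lemma~\ref{lem:overlap} show that this model is contiguous to $\ER(n,d)$. Hence so is the law of $H$. \qed

\textbf{The attack rate.} The attack adds at most one edge for each edge of the Poisson graph. Suppose that $a\ge b\ge3\log d$. First split off a layer with constant means $(b-3\log d)/n$. What remains is a block model with average degree $\xi+3\log d$ and cross parameter $3\log d$, to which the proposition applies. Add the constant layer back to both $H$ and $G'$. This preserves contiguity and gives the rate stated after Theorem~\ref{thm:sharp}.

\section{Proof of Proposition~\ref{prop:margin}}

A path between different communities contains a cross edge. If both of its ends are interior, its length is at least $2j+1>r$.

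The neighborhoods of fixed radius of any two given vertices converge to independent labeled Poisson trees. So the fraction of interior vertices in each community converges in probability to $\E e^{-bY/2}$. Here $Y$ counts generations $0,\dots,j-1$ of a Poisson$(a/2)$ branching process. Jensen's inequality and $a/2\le d$ give the bound. \qed

\section{Proof of Theorem~\ref{thm:main}}

\textbf{Part (i).} Take $J_0$ from Proposition~\ref{prop:erase} with $\kappa=du_*$. Apply Proposition~\ref{prop:growth}(a) with $\beta=\min(b/2,\beta_*,1/3)$. Since $b\le2d$, the order $2T+2$ is at most $2\log_d(1/b)+C_d$.

\textbf{Part (ii).} We use two facts from \cite{bjr}. First, the giant component of the block model contains $(1-q)n/2+o(n)$ vertices of each label, and all other components have size $o(n)$. Second, the giant component of $\ER(m,d)$ is stable. For every $\omega>0$ there is $\eta'>0$ such that, w.h.p., deleting any $\eta'm$ edges leaves a component with at least $(1-q-\omega)m$ vertices.

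Write $o_\eta(1)$ for quantities that tend to $0$ with $\eta$, for fixed $d$. Given $\eta$, choose $C$ so large that $r\le2\log_d(1/b)-C$ implies $b\sum_{t<j}d^t\le\eta/2$.

An attack does not change the vertex sets of components. By Proposition~\ref{prop:margin}, \eqref{sdp} is feasible w.h.p. Indeed, take $X=\sigma\sigma^\top$ on $\mathcal C$, with $s_v=0$ at interior vertices and $s_v=2$ elsewhere.

Now let $(X,s)$ be any solution. Round its Gram vectors to signs with a random hyperplane \cite{gw}. The probability $\pi^{-1}\arccos X_{uv}$ of separating $u$ from $v$ lies between $(1-X_{uv})/4$ and $\sqrt{1-X_{uv}}$. Since $G\subseteq G'$, the expected number of cut edges of $G$ is at most
\[
\sum_v\deg_G(v)\sqrt{s_v}\le\Bigl(\eta n\sum_v\deg_G(v)^2\Bigr)^{1/2}\le C_d\sqrt\eta\,n.
\]
So with probability $1-o_\eta(1)$, at most $\eta^{1/4}n$ edges are cut.

Each community induces a graph that can be obtained from $\ER(n/2,d)$ by deleting at most $bn\le\eta n$ edges. By stability, such a cut is constant on all but $o_\eta(1)n$ vertices of each community in $\mathcal C$. Therefore
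\[
\sum_{\sigma_u=\sigma_v}(1-X_{uv})=o_\eta(1)n^2,
\]
where all sums are over $\mathcal C$. It follows that
\[
\sum_{\sigma_u\ne\sigma_v}(1+X_{uv})
=\sum_{u,v}X_{uv}+\sum_{\sigma_u=\sigma_v}(1-X_{uv})-\Bigl(\sum_v\sigma_v\Bigr)^2
=o_\eta(1)n^2.
\]
Thus $\|X-\sigma\sigma^\top\|_F=o_\eta(1)n$. By the Davis--Kahan theorem, the signs of a leading eigenvector agree with $\pm\sigma$ on all but a fraction $o_\eta(1)$ of $\mathcal C$. For small $\eta$, this fraction is below $\delta$.

For an attack on $\ER(n,d)$, the same argument applies to the whole giant component. It gives $\sum_{u,v}(1-X_{uv})=o_\eta(1)n^2$, which contradicts the last constraint of \eqref{sdp}. So feasibility is a robust test. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

\textbf{Part (i).} For $r=2$ this is Proposition~\ref{prop:tri}. For $r=2j\ge6$, note that $du_*\le3/4$ for large $d$. Combine Proposition~\ref{prop:erase}, taking $\kappa=3/4$, with Proposition~\ref{prop:growth}(b).

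\textbf{Part (ii).} Put $m=\lfloor d^{-1+\varepsilon/2}n\rfloor$. The defender searches for disjoint sets $S,S'$ of size $m$ with no edge of $G'$ between them. In the block model, Proposition~\ref{prop:margin} provides such sets w.h.p.\ when $d$ is large.

Let $m'=\lceil m/10\rceil$. For large $d$,
\[
\binom n{m'}^2e^{-dm'^2/n}=o(1).
\]
Hence w.h.p.\ any two disjoint $m'$-sets in $\ER(n,d)$ are joined by an edge. The search then fails in every supergraph, which gives robust detection.

Since $a\ge d$, the same bound applies to any two disjoint $m'$-sets inside one community. One community contains at least half of $S'$, so it contains less than a tenth of $S$. Label $S$ with $+1$ and all other vertices at random. W.h.p., the overlap with $\sigma$ has absolute value at least $0.8m-o(n)$. This gives robust recovery. \qed

\end{document}
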